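\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}

\title{Unbiased asymptotic variance estimation using\\ coupled Markov chains: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Douc, Jacob, Lee and Vats that their coupling-based estimator of the asymptotic variance of a Markov chain is unbiased and has finite moments. One pathwise inequality for stationary sequences controls the estimator of the solution of the Poisson equation, the unbiased approximation of the invariant distribution, and its subsampled version. In the range of the original theorem, the moment bounds need only elementary integration, and the variance is identified by the martingale central limit theorem. The proof also covers non-uniform selection probabilities and, with Wiener's maximal inequality, the boundary case of the moment condition.
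\end{abstract}

\section{Introduction}

\subsection{Asymptotic variance and the Poisson equation}

Markov chain Monte Carlo (MCMC) approximates an integral $\pi(h)=\int h\,\rd\pi$ by averaging a test function $h$ along a Markov chain $(X_t)_{t\ge0}$. Here $\pi$ is a probability measure on a measurable space $(\mathbb X,\mathcal X)$, and it is invariant for the transition kernel $P$ of the chain. With $h_0=h-\pi(h)$, the error is usually described by a central limit theorem (CLT),
\begin{equation}\label{eq:clt}
\frac1{\sqrt t}\sum_{s=0}^{t-1}h_0(X_s)\overset{d}{\to}\mathrm{Normal}(0,v(P,h)),\qquad t\to\infty.
\end{equation}
The asymptotic variance $v(P,h)$ can be expressed through the Poisson equation $g-Pg=h_0$. Under conditions given below,
\begin{equation}\label{eq:avar}
g_\star:=\sum_{t=0}^\infty P^th_0\quad\text{is a solution, and}\quad v(P,h)=2\pi(h_0g_\star)-\pi(h_0^2).
\end{equation}
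\citet{djlv}, abbreviated DJLV, turn \eqref{eq:avar} into an estimator of $v(P,h)$ that is computed in finite time, the unbiased Poisson asymptotic variance estimator (UPAVE). They call solutions of the Poisson equation \emph{fishy} functions.

\subsection{Coupled kernels}

The construction requires a Markov kernel $\bar P$ on $\mathbb X\times\mathbb X$ such that $\bar P((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$. Each coordinate of a chain $(X_t,Y_t)_{t\ge0}$ with kernel $\bar P$ is then a chain with kernel $P$. The diagonal is assumed to be measurable and absorbing, so the coordinates agree from the \emph{meeting time} $\tau=\inf\{t\ge0:X_t=Y_t\}$ onwards. The symbols $\E_{x,y}$, $\E_{x,\pi}$ and $\E_{\pi\otimes\pi}$ refer to the initial laws $\delta_x\otimes\delta_y$, $\delta_x\otimes\pi$ and $\pi\otimes\pi$. All exponents below are finite and at least one.

\subsection{Contributions}

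The main theorem of DJLV, their Theorem~23, states that UPAVE is unbiased and has $p$ finite moments if $\tau$ has $\kappa$ moments, $h$ has $m$ moments and $1/p>2/m+2/\kappa$. Its proof passes through more than twenty intermediate results. These involve the $f$-norm ergodic theorem, skeleton chains, a coupling on an enlarged state space and, to establish \eqref{eq:avar}, the covariance inequality of \citet{rio} and the CLT of \citet{mw}. We know of no other proof. Later analyses of related estimators assume a geometric drift condition \citep{wangrhee} or a contractive coupling \citep{papppower}.

We prove the theorem, as Theorem~\ref{thm:main} below, from one lemma in three short steps. The estimators are those of DJLV, but none of their results is used. Three changes account for the simplification.
\begin{enumerate}
\item For a sum with a random number $T$ of terms $U_t\ge0$, we bound $T^{p-1}\sum_{t<T}U_t^p$ instead of $(\sum_{t<T}U_t)^p$. The larger quantity is no harder to bound, and it controls both the full sum and a randomly selected, reweighted term.
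\item We apply this bound only to stationary chains. Fixed starting points are handled afterwards by Fubini's theorem, and other initial laws by a bounded density.
\item We integrate out the fishy function estimator first. What remains is a deterministic function on $\mathbb X$, so the state space need not be enlarged.
\end{enumerate}
Sections~\ref{sec:fishy}, \ref{sec:signed} and \ref{sec:upave} present the three steps, and Section~\ref{sec:discussion} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Meeting times and fishy functions}\label{sec:fishy}

\subsection{Moment assumption and central limit theorem}

We work under the assumption of DJLV, without its irreducibility requirement.

\begin{assumption}\label{ass}
There is $\kappa>1$ such that $\E_{\pi\otimes\pi}[\tau^\kappa]<\infty$.
\end{assumption}

The first result identifies the quantity to be estimated. With a strict inequality it is Theorem~3 of DJLV.

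\begin{thm}\label{thm:clt}
Under Assumption~\ref{ass}, let $h\in L^m(\pi)$ with $\frac2m+\frac1\kappa\le1$. Then $g_\star$ and $h_0g_\star$ are $\pi$-integrable, $\pi(g_\star)=0$, and \eqref{eq:clt} holds from $\pi$-almost every starting point, with the variance in \eqref{eq:avar}.
\end{thm}

Under the hypotheses of the main theorem, $g_\star$ turns out to be in $L^2(\pi)$, and Theorem~\ref{thm:clt} reduces to the classical martingale argument of \citet{gl}. Appendix~\ref{app:clt} gives this argument, along with a convex truncation that covers the remaining values of $m$. That the CLT rests on the integrability of $h_0g_\star$, rather than of $g_\star^2$, is not a new observation: compare \citet{chen}, \citet{dr} and \citet{gi}. Square integrability of the martingale increments is also necessary for the CLT, by \citet{brz}.

\subsection{Unbiased estimation of fishy functions}

\begin{defn}\label{def:G}
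Let $g_y(x)=g_\star(x)-g_\star(y)$. For a coupled chain started at $(x,y)$, let
\[
G_y(x)=\sum_{t=0}^{\tau-1}\{h(X_t)-h(Y_t)\}.
\]
\end{defn}

The next result, proved in Appendix~\ref{app:fishy}, contains Theorem~6 of DJLV. The existence of $g_\star$ and the properties of its estimator all follow from the moments of one random variable, $\sum_t|h(X_t)-h(Y_t)|$.

\begin{thm}\label{thm:fishy}
Under Assumption~\ref{ass}, let $h\in L^m(\pi)$ and $p\ge1$, with $\frac1p\ge\frac1m+\frac1\kappa$.
\begin{enumerate}
\item The function $\sum_{t\ge0}|P^th_0|$ is in $L^p(\pi)$. Moreover $g_\star\in L^p(\pi)$, $\pi(g_\star)=0$, and $g_\star-Pg_\star=h_0$ holds $\pi$-almost everywhere.
\item For $\pi\otimes\pi$-almost all $(x,y)$ we have $\E[G_y(x)]=g_y(x)$, and
\[
\iint\E\big[|G_y(x)|^p\big]\,\pi(\rd x)\,\pi(\rd y)<\infty.
\]
\end{enumerate}
\end{thm}

\section{Unbiased signed measures}\label{sec:signed}

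\subsection{Lagged chains}

The following construction originates with \citet{gr}. The average over time is from \citet{joa}, and the general lag is from \citet{vd}.

\begin{defn}\label{def:run}
Fix an initial law $\pi_0$ and integers $L\ge1$ and $0\le k\le\ell$. In a \emph{lagged run}, $X_0$ and $Y_0$ are independent with law $\pi_0$, the first chain makes $L$ transitions with kernel $P$, and $(X_{t+L},Y_t)_{t\ge0}$ then moves with kernel $\bar P$. Set $\tau_L=\inf\{t>L:X_t=Y_{t-L}\}$ and
\begin{equation}\label{eq:pihat}
\hat\pi=\frac1{\ell-k+1}\sum_{s=k}^{\ell}\Big\{\delta_{X_s}+\sum_{j\ge1}\big(\delta_{X_{s+jL}}-\delta_{Y_{s+(j-1)L}}\big)\Big\}=\sum_{n=1}^N\omega_n\delta_{Z_n}.
\end{equation}
The atoms $Z_n$ are $X_k,\dots,X_\ell$, followed by $X_t$ and $Y_{t-L}$ for $k+L\le t<\tau_L$. Thus $N=\ell-k+1+2\max(0,\tau_L-k-L)$. The first group has weights $1/(\ell-k+1)$. The atoms $X_t$ and $Y_{t-L}$ of the second group have weights $\pm v_t/(\ell-k+1)$, where $v_t$ counts the $s\in\{k,\dots,\ell\}$ for which $t-s$ is a positive multiple of $L$.
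\end{defn}

The only bound on the weights that we need is $|\omega_n|\le1$, which is immediate from the definition.

\subsection{Full and subsampled estimators}

To subsample $\hat\pi$, one draws an index $I$ with probabilities $\xi_1,\dots,\xi_N$, given the run, and returns $\omega_If(Z_I)/\xi_I$ in place of $\hat\pi(f)$. We assume that $\xi_n\ge a/N$ for a constant $a>0$; uniform selection corresponds to $a=1$. Define
\[
Q_p(f)=N^{p-1}\sum_{n=1}^N|f(Z_n)|^p.
\]
This quantity dominates both estimators. Indeed, convexity and the bound $\xi_n^{1-p}\le(N/a)^{p-1}$ give
\begin{equation}\label{eq:dom}
|\hat\pi(f)|^p\le Q_1(f)^p\le Q_p(f),\qquad
\sum_{n=1}^N\xi_n\Big|\frac{\omega_n}{\xi_n}f(Z_n)\Big|^p\le a^{1-p}Q_p(f).
\end{equation}

\begin{thm}\label{thm:signed}
Under Assumption~\ref{ass}, suppose that $\rd\pi_0/\rd\pi\le M<\infty$. Let $f\in L^q(\pi)$ and $p\ge1$, with $\frac1p\ge\frac1q+\frac1\kappa$. Then $\E[Q_p(f)]<\infty$. Both $\hat\pi(f)$ and $\omega_If(Z_I)/\xi_I$ have mean $\pi(f)$ and a finite $p$th moment.
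\end{thm}

The proof is in Appendix~\ref{app:signed}. The conclusions pass to averages over several selected indices, so the result contains Theorems~17 and 20 of DJLV, without their upper bound on $\xi_n$. Second moments of $\hat\pi(f)$ under polynomial tails of the meeting time were obtained earlier by \citet{middleton}; see \citet{aj} for a survey.

\section{Estimation of the asymptotic variance}\label{sec:upave}

\begin{defn}[UPAVE]\label{def:upave}
Fix $y\in\mathbb X$ and an integer $R\ge1$. Let $\hat\pi^{(1)}$ and $\hat\pi^{(2)}$ come from two independent lagged runs, which generate a $\sigma$-field $\mathcal F$. For $j\in\{1,2\}$, let $\xi^{(j)}_n\ge a/N^{(j)}$ be $\mathcal F$-measurable selection probabilities. For each $j$ and each $r\in\{1,\dots,R\}$, draw $I$ from $\xi^{(j)}$ given $\mathcal F$, generate $G_y(Z^{(j)}_I)$ from a fresh coupled chain, and set
\[
W_{j,r}=\frac{\omega^{(j)}_I}{\xi^{(j)}_I}\,\big\{h(Z^{(j)}_I)-\hat\pi^{(3-j)}(h)\big\}\,G_y(Z^{(j)}_I).
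\]
The estimator is
\begin{equation}\label{eq:upave}
\hat v(P,h)=\frac1R\sum_{j=1}^2\sum_{r=1}^RW_{j,r}-\Big\{\frac{\hat\pi^{(1)}(h^2)+\hat\pi^{(2)}(h^2)}2-\hat\pi^{(1)}(h)\,\hat\pi^{(2)}(h)\Big\}.
\end{equation}
\end{defn}

Given $\mathcal F$, the mean of $W_{j,r}$ involves $G_y$ only through the function $g_y$, and its $p$th moment only through the function $x\mapsto\E|G_y(x)|^p$. Theorem~\ref{thm:fishy} makes these functions integrable enough for Theorem~\ref{thm:signed} to apply. This gives the main result, proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\rd\pi_0/\rd\pi\le M<\infty$. Let $h\in L^m(\pi)$ and $p\ge1$, with
\begin{equation}\label{eq:cond}
\frac1p\ge\frac2m+\frac2\kappa.
\end{equation}
Then for $\pi$-almost all $y$, and for all $k\le\ell$, $L\ge1$ and $R\ge1$,
\[
\E[\hat v(P,h)]=v(P,h)\qquad\text{and}\qquad\E\big[|\hat v(P,h)|^p\big]<\infty.
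\]
\end{thm}

Theorem~23 of DJLV is the case of uniform selection and strict inequality in \eqref{eq:cond}. Their condition for unbiasedness, $m>2\kappa/(\kappa-2)$ with $\kappa>2$, is the strict inequality at $p=1$. The exceptional set of $y$ can be chosen independently of $p$, since countably many values of $p$ suffice.

\begin{rem}\label{rem:strict}
When the condition on the exponents in any of our theorems is strict, every use of Lemma~\ref{lem} in its proof is strict too. Only the elementary case of that lemma is then needed. The maximal inequality serves solely to add the boundary cases, which DJLV do not claim.
\end{rem}

\section{Discussion}\label{sec:discussion}

The proof shows where the four terms in \eqref{eq:cond} come from. Summing $h$ up to a meeting time costs $1/m+1/\kappa$, multiplying by $h$ costs $1/m$, and summing over the atoms of $\hat\pi$ costs $1/\kappa$.

The joint law of the $2R$ variables $W_{j,r}$ given $\mathcal F$ is never used. Theorem~\ref{thm:main} therefore remains true if the indices, or the fishy function estimators, are generated jointly, provided that each pair $(I,G_y(Z_I))$ keeps its conditional law. DJLV suggest such variants in their Section~4.4 without analyzing them.

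We have not revisited their second estimator, which is based on one long run, or the verification of Assumption~\ref{ass} by drift conditions. Their appendix also shows how moment bounds for $\hat\pi(f)$ improve with $k$ and $L$, a dependence that we do not track.

\begin{thebibliography}{99}\small

\bibitem[Atchad\'e and Jacob(2024)]{aj}
Atchad\'e, Y.~F. and Jacob, P.~E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

\bibitem[Billingsley(1961)]{billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.

\bibitem[Brown et~al.(2026)]{brz}
Brown, A., Rosenthal, J.~S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

\bibitem[Chen(1999)]{chen}
Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Mem. Amer. Math. Soc.} 139, no.~664.

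\bibitem[Dedecker and Rio(2000)]{dr}
Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.

\bibitem[Douc et~al.(2022)]{djlv}
Douc, R., Jacob, P.~E., Lee, A. and Vats, D. (2022). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691. Numbering refers to the revised version in which UPAVE is the subject of Section~4.3.

\bibitem[Glynn and Infanger(2022)]{gi}
Glynn, P.~W. and Infanger, A. (2022). Solving Poisson's equation: existence, uniqueness, martingale structure, and CLT. arXiv:2202.10404.

\bibitem[Glynn and Rhee(2014)]{gr}
Glynn, P.~W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.} 51A, 377--389.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gl}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.

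\bibitem[Ibragimov(1963)]{ibragimov}
Ibragimov, I.~A. (1963). A central limit theorem for a class of dependent random variables. \emph{Theory Probab. Appl.} 8, 83--89.

\bibitem[Jacob et~al.(2020)]{joa}
Jacob, P.~E., O'Leary, J. and Atchad\'e, Y.~F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B} 82, 543--600.

\bibitem[Karlsen et~al.(2007)]{kmt}
Karlsen, H.~A., Myklebust, T. and Tj{\o}stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Ann. Statist.} 35, 252--299.

\bibitem[Krengel(1985)]{krengel}
Krengel, U. (1985). \emph{Ergodic Theorems}. De Gruyter, Berlin.

\bibitem[Maxwell and Woodroofe(2000)]{mw}
Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28, 713--724.

\bibitem[Middleton et~al.(2020)]{middleton}
Middleton, L., Deligiannidis, G., Doucet, A. and Jacob, P.~E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. \emph{Electron. J. Stat.} 14, 2842--2891.

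\bibitem[Papp and Power(2026)]{papppower}
Papp, T.~P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

\bibitem[Rio(1993)]{rio}
Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.

\bibitem[Vanetti and Doucet(2020)]{vd}
Vanetti, P. and Doucet, A. (2020). Contribution to the discussion of Jacob, O'Leary and Atchad\'e (2020). \emph{J. R. Stat. Soc. B} 82.

\bibitem[Wang and Rhee(2026)]{wangrhee}
Wang, J. and Rhee, C.-H. (2026). Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.

\bibitem[Wiener(1939)]{wiener}
Wiener, N. (1939). The ergodic theorem. \emph{Duke Math. J.} 5, 1--18.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Sums with a random number of terms}

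The closest relative of the following lemma is Lemma~B.10 of DJLV, which bounds the $p$th moment of the sum itself when the exponents satisfy a strict inequality. Inserting polynomial weights before applying H\"older's inequality is a familiar device; see for example \citet[Lemma~A.2]{kmt}.

\begin{lem}\label{lem}
Let $(U_t)_{t\ge0}$ be a stationary sequence of nonnegative random variables with $\E[U_0^q]<\infty$. Let $T$ be any nonnegative integer-valued random variable on the same space with $\E[T^\kappa]<\infty$. If $p\ge1$ and $\frac1p\ge\frac1q+\frac1\kappa$, then
\[
\E\Big[T^{p-1}\sum_{t<T}U_t^p\Big]<\infty.
\]
\end{lem}

\begin{proof}
Define $\varepsilon\ge0$ by $(p+\varepsilon)/\kappa+p/q=1$. On every path,
\[
T^{p-1}\sum_{t<T}U_t^p\le T^{p+\varepsilon}\,U^*,\qquad\text{where}\quad U^*=\sup_{n\ge1}\frac1{n^{1+\varepsilon}}\sum_{t<n}U_t^p.
\]
Since $T^{p+\varepsilon}\in L^{\kappa/(p+\varepsilon)}$, by H\"older's inequality it suffices to show that $U^*\in L^{q/p}$.

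If the inequality between the exponents is strict, then $\varepsilon>0$. We have $U^*\le\sum_{t\ge0}(t+1)^{-1-\varepsilon}U_t^p$, and this series is in $L^{q/p}$ by the triangle inequality.

In the boundary case $\varepsilon=0$, we use the maximal inequality of \citet{wiener}, see also \citet[Section~1.6]{krengel}: if $(V_t)$ is stationary and nonnegative, with $V_0\in L^s$ for some $s>1$, then $\sup_{n\ge1}n^{-1}\sum_{t<n}V_t\in L^s$. It applies with $V_t=U_t^p$ and $s=q/p>1$.
\end{proof}

\subsection{Fishy functions}\label{app:fishy}

\begin{proof}[Proof of Theorem~\ref{thm:fishy}]
Put $\Delta_t=h(X_t)-h(Y_t)$ and $A=\sum_{t\ge0}|\Delta_t|$. As $\Delta_t=0$ for $t\ge\tau$, convexity gives
\[
A^p\le(2\tau)^{p-1}\sum_{t<\tau}\big\{|h(X_t)|^p+|h(Y_t)|^p\big\}.
\]
Under $\Prob_{\pi\otimes\pi}$ each of $X$ and $Y$ is stationary, so $\E_{\pi\otimes\pi}[A^p]<\infty$ by Lemma~\ref{lem}. Since $|G_{Y_0}(X_0)|\le A$, the double integral in part~2 is finite.

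By invariance, $P^t|h|$ is finite for all $t$ outside one $\pi$-null set. For $x,y$ outside this set,
\[
\E_{x,\pi}[\Delta_t]=P^th_0(x),\qquad\E_{x,y}[\Delta_t]=P^th_0(x)-P^th_0(y).
\]
The first identity gives $\sum_t|P^th_0(x)|\le\E_{x,\pi}[A]$, and the right-hand side is in $L^p(\pi)$ by Jensen's inequality. By dominated convergence, the series $g_\star$ converges in $L^p(\pi)$. Both $\pi$ and $P$ are continuous on $L^1(\pi)$, so we may apply them term by term, which completes part~1. Finally, $\E_{x,y}[A]<\infty$ for $\pi\otimes\pi$-almost all $(x,y)$. For these pairs, summing the second identity over $t$ gives $\E[G_y(x)]=g_\star(x)-g_\star(y)$ by Fubini's theorem.
\end{proof}

\subsection{Signed measures}\label{app:signed}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Let $T=\tau_L+\ell$. Then $N\le2T$, and the list of atoms is drawn from $(X_t)_{t<T}$ and $(Y_t)_{t<T}$, with no term used more than twice. Hence
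\[
Q_p(f)\le2^p\,T^{p-1}\sum_{t<T}\big\{|f(X_t)|^p+|f(Y_t)|^p\big\}.
\]
Suppose first that $\pi_0=\pi$. Then each of $X$ and $Y$ is stationary, and $(X_L,Y_0)\sim\pi\otimes\pi$. Thus $\tau_L$ is distributed as $L+\max(\tau,1)$ under $\Prob_{\pi\otimes\pi}$, so $\E[T^\kappa]<\infty$, and Lemma~\ref{lem} gives $\E[Q_p(f)]<\infty$. For general $\pi_0$ this expectation is at most $M^2$ times larger, because $\pi_0\otimes\pi_0\le M^2\,\pi\otimes\pi$. By \eqref{eq:dom}, both estimators have a finite $p$th moment.

For the mean, apply the expression in braces in \eqref{eq:pihat} to $f$. The absolute values of its terms add up to at most $Q_1(f)$, which is integrable, so we may take expectations term by term. Both $X_t$ and $Y_t$ have law $\pi_0P^t\le M\pi$. The series therefore telescopes to $\lim_{j\to\infty}\pi_0P^{s+jL}(f)$. This limit is $\pi(f)$, because
\[
|\pi_0P^t(f)-\pi(f)|\le M\,\pi\big(|P^tf-\pi(f)|\big)\to0
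\]
by part~1 of Theorem~\ref{thm:fishy} applied to $f$. Hence $\E[\hat\pi(f)]=\pi(f)$. The subsampled estimator has conditional mean $\hat\pi(f)$ given the run, so its mean is also $\pi(f)$.
\end{proof}

\subsection{The asymptotic variance estimator}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:cond} reads $\frac1{2p}\ge\frac1m+\frac1\kappa$, so Theorem~\ref{thm:fishy} applies with exponent $2p$. By Fubini's theorem, $\pi$-almost every $y$ has the following two properties: $\E[G_y(x)]=g_y(x)$ for $\pi$-almost all $x$, and the function
\[
u(x)=\E\big[|G_y(x)|^{2p}\big]^{1/(2p)}
\]
is in $L^{2p}(\pi)$. Fix such a $y$. The atoms almost surely avoid any given $\pi$-null set of values of $x$, since $\pi_0P^t\le M\pi$ for all $t$.

As $m>2p$ and $|g_y|\le u$, the functions $h$, $u$ and $g_y$ are in $L^{2p}(\pi)$. By H\"older's inequality, these three functions and their products with $h$ are in $L^q(\pi)$, where
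\[
\frac1q=\frac1{2p}+\frac1m,\qquad\text{so that}\qquad\frac1q+\frac1\kappa\le\frac1p.
\]
Theorem~\ref{thm:signed} thus applies to all six functions.

Consider one term $W=W_{j,r}$, and drop the superscript $(j)$. The variable $H=\hat\pi^{(3-j)}(h)$ is in $L^p$, has mean $\pi(h)$ and is independent of run $j$. Integrating over the fresh coupled chain, then over $I$, and using \eqref{eq:dom}, we obtain
\begin{align*}
\E\big[|W|^p\mid\mathcal F\big]&\le a^{1-p}\,Q_p\big((h-H)u\big)\le(2/a)^{p-1}\big\{Q_p(hu)+|H|^p\,Q_p(u)\big\},\\
\E[W\mid\mathcal F]&=\hat\pi(hg_y)-H\,\hat\pi(g_y).
\end{align*}
By independence and Theorem~\ref{thm:signed}, the first line gives $W\in L^p$, and the second gives
\[
\E[W]=\pi(hg_y)-\pi(h)\pi(g_y)=\pi(h_0g_y)=\pi(h_0g_\star).
\]
For the same two reasons, the expression in braces in \eqref{eq:upave} is in $L^p$ and has mean $\pi(h^2)-\pi(h)^2=\pi(h_0^2)$. Therefore $\hat v(P,h)$ is in $L^p$ and has mean $2\pi(h_0g_\star)-\pi(h_0^2)$. This is $v(P,h)$ by Theorem~\ref{thm:clt}, which we prove next.
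\end{proof}

\subsection{Identification of the asymptotic variance}\label{app:clt}

We use the martingale CLT of \citet{billingsley} and \citet{ibragimov}: if $(D_t)_{t\ge1}$ is a stationary ergodic martingale difference sequence with $\E[D_1^2]<\infty$, then $t^{-1/2}\sum_{s=1}^tD_s$ converges in distribution to $\mathrm{Normal}(0,\E[D_1^2])$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $g=g_\star$. Theorem~\ref{thm:fishy} with $1/p=1-1/m$ shows that $g$ is integrable and centered, that $Pg=g-h_0$ almost everywhere, and, by H\"older's inequality, that $h_0g$ is integrable. Also $h_0\in L^2(\pi)$, as $m>2$.

Let $X_0\sim\pi$. For bounded $f$, Theorem~\ref{thm:fishy} gives $P^tf\to\pi(f)$ in $L^1(\pi)$. By the Markov property, $X$ is then mixing, hence ergodic. The martingale differences $D_t=g(X_t)-Pg(X_{t-1})$ are therefore stationary and ergodic, and
\[
\sum_{s=0}^{t-1}h_0(X_s)=\sum_{s=1}^tD_s+g(X_0)-g(X_t).
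\]
By stationarity, $\{g(X_0)-g(X_t)\}/\sqrt t\to0$ in probability. The CLT for the stationary chain thus follows from the identity
\begin{equation}\label{eq:energy}
\E[D_1^2]=\pi\big(g^2-(g-h_0)^2\big)=2\pi(h_0g)-\pi(h_0^2).
\end{equation}
It extends to $\pi$-almost every starting point $x$. Indeed $\Prob_{x,\pi}(\tau<\infty)=1$ for such $x$, and the partial sums along $X$ and along the stationary chain $Y$ differ by a fixed amount after $\tau$.

If $g\in L^2(\pi)$, then $\E[D_1^2]=\pi(g^2)-\pi((Pg)^2)$, which is \eqref{eq:energy}. This is the only case needed for Theorem~\ref{thm:main}, where $g\in L^{2p}(\pi)$.

In general, replace the square by the Huber function $\phi_K$, with $\phi_K(0)=\phi_K'(0)=0$ and $\phi_K''=2\cdot\mathbf 1_{[-K,K]}$. By Taylor's formula,
\begin{align*}
B_K&:=\phi_K(g(X_1))-\phi_K(Pg(X_0))-\phi_K'(Pg(X_0))\,D_1\\
&\phantom{:}=D_1^2\int_0^1(1-w)\,\phi_K''\big(Pg(X_0)+wD_1\big)\,\rd w,
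\end{align*}
so $B_K$ is nonnegative and increases to $D_1^2$ as $K\to\infty$. Since $\phi_K'$ is bounded, the three terms defining $B_K$ are integrable and the last has mean zero. Hence
\[
\E[B_K]=\pi\big(\phi_K(g)-\phi_K(g-h_0)\big).
\]
As $|\phi_K'(z)|\le2|z|$, the integrand is bounded in absolute value by the integrable function $2|h_0|(|g|+|h_0|)$. Monotone convergence on the left and dominated convergence on the right give \eqref{eq:energy}.
\end{proof}

\end{document}
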